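# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR JOINT METAMODEL-BASED SOBOL' INDEX ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Zhang, Chen, and Wang (2023) on two joint metamodel-based Sobol' index estimators, for independent inputs and i.i.d. Monte Carlo sampling. Under their conditions on the metamodel errors, one truncation bound reduces the theorem to the classical central limit theorem, and higher moments are needed only for the true model. Two formulas in the printed statement, including the variance of the second estimator, are corrected, and examples show that the corrections are necessary.

## 1 INTRODUCTION

Sobol' indices measure the share of a model's output variance that is due to a group of inputs (Sobol' 1990). When simulation runs are costly, the indices are commonly estimated by Monte Carlo (MC) sampling of a metamodel. For a stochastic simulation model, Marrel et al. (2012) fit one metamodel to the mean function and another to the variance function. A confidence interval for the resulting estimate must account for both sampling error and metamodel error.

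Janon et al. (2014) established asymptotic normality of metamodel-based estimators for deterministic models, and Le Gratiet (2013) treated Gaussian process regression with noisy observations. Zhang, Chen, and Wang (2023), hereafter ZCW, obtained the corresponding theorem for joint metamodels. Since the metamodel changes with the MC sample size $N$, these works use the Lindeberg–Feller theorem for a triangular array of random vectors, followed by the Delta method. Janon et al. and ZCW assume bounded moments of order greater than four for the mean metamodel. From these they deduce Lindeberg's condition, uniform integrability, and convergence of the covariance matrices.

In this paper, we show that these steps can be avoided. The estimators are built from sample covariances. If the true mean function has a fourth moment and the metamodel error has variance $o(N^{-1/2})$, then each sample covariance has the same random fluctuation as it would under the true model. Proving this takes a single truncation. The theorem of ZCW already assumes an error variance of $O(N^{-1})$, so its higher-moment assumption on the metamodels can be dropped in favor of moments of the true model, which it implies. The only limit theorems we use are the univariate central limit theorem for one fixed i.i.d. sequence and Slutsky's lemma.

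The ingredients are familiar. Bounding a centered average of a fitted function by its $L^2$ error is the usual sample-splitting argument of semiparametric statistics; see, e.g., Hines et al. (2022, Section 4.3). The truncation comes from the classical proof of the weak law of large numbers, and a bound of the same order follows from von Bahr and Esseen (1965). The separation of sampling error from bias, and the bias identity, are those of Janon et al. (2014) and ZCW. Our contribution is the treatment of the sampling error.

The printed theorem cannot be proved verbatim. Its variance for the second estimator is wrong in general when the limiting metamodel has nonzero mean, and its bias constant contains a misprint. We prove the corrected theorem, and we also obtain the printed variance for a centered version of the second estimator.

Section 2 sets up the estimators. Section 3 proves the theorem and compares it with the printed statement. Section 4 gives the examples that force the two corrections.

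## 2 JOINT METAMODEL-BASED ESTIMATORS

Consider a simulation output $\mathcal Y=f(X,\varepsilon)$ with input vector $X=(X_u,X_{-u})$, where $X_u$, $X_{-u}$, and the noise $\varepsilon$ are independent. Let $Y_m:=\mathbb E(\mathcal Y\mid X)$ and $Y_d:=\operatorname{Var}(\mathcal Y\mid X)$. Put $\mu:=\mathbb E(Y_m)$ and $V:=\operatorname{Var}(Y_m)+\mathbb E(Y_d)=\operatorname{Var}(\mathcal Y)$, and suppose that $0<V<\infty$.

Let $X'$ be an independent copy of $X$. For a function $g$ of the input, write
$$g:=g(X),\qquad g^X:=g(X_u,X'_{-u}),\qquad g^{(X)}:=g(X').$$
These three variables have the same law, and $g^{(X)}$ is independent of $g$. Conditioning on $X_u$ gives, for $g,h\in L^2$,
$$\operatorname{Cov}(g,h^X)=\operatorname{Cov}\big(\mathbb E(g\mid X_u),\mathbb E(h\mid X_u)\big)=\operatorname{Cov}(g^X,h).\tag{1}$$
The Sobol' index of $X_u$ is therefore
$$S:=\frac{\operatorname{Var}(\mathbb E(\mathcal Y\mid X_u))}{\operatorname{Var}(\mathcal Y)}=\frac{\operatorname{Cov}(Y_m,Y_m^X)}{V}\in[0,1].\tag{2}$$
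ZCW's notation holds $X_{-u}$ fixed in $g^X$, which would target the index of $X_{-u}$. We interchange the two labels.

For each $N$, metamodels $\widetilde Y_m$ and $\widetilde Y_d$ are fitted to a training sample, whose randomness is indexed by $\omega$. We suppress $N$ and $\omega$ in the notation. All expectations and limit laws below are for fixed $\omega$. Define
$$\delta_m:=\widetilde Y_m-Y_m,\qquad \delta_d:=\widetilde Y_d-Y_d,\qquad v_N:=\operatorname{Var}(\delta_m).$$
The index of the metamodel is $\widetilde S:=\widetilde K/\widetilde V$, where $\widetilde K:=\operatorname{Cov}(\widetilde Y_m,\widetilde Y_m^X)$ and $\widetilde V:=\operatorname{Var}(\widetilde Y_m)+\mathbb E(\widetilde Y_d)$.

The MC sample consists of i.i.d. copies $(X_i,X_i')$ of $(X,X')$, independent of the training samples. For functions of $(X,X')$, put
$$M_N(g):=\frac1N\sum_{i=1}^N g(X_i,X_i'),\qquad \operatorname{Cov}_N(g,h):=M_N(gh)-M_N(g)M_N(h).$$
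All the estimators have the denominator $\widehat V:=\operatorname{Cov}_N(\widetilde Y_m,\widetilde Y_m)+M_N(\widetilde Y_d)$, and they are set to zero if it vanishes.

**The First Estimator.** Sample moments in (2) give
$$\widetilde S_N:=\operatorname{Cov}_N(\widetilde Y_m,\widetilde Y_m^X)/\widehat V.\tag{3}$$

**The Second Estimator.** With $\widetilde D:=\widetilde Y_m^X-\widetilde Y_m^{(X)}$, the second estimator of ZCW and its centered version are
$$\widetilde T_N:=M_N(\widetilde Y_m\widetilde D)/\widehat V,\qquad \widetilde T_N^{\circ}:=\operatorname{Cov}_N(\widetilde Y_m,\widetilde D)/\widehat V.\tag{4}$$
The numerator of $\widetilde T_N$ appears in Saltelli et al. (2010). Centering the outputs in such estimators is a known device; see, e.g., Owen (2013).

## 3 ASYMPTOTIC ANALYSIS

We first analyze a single sample covariance and then deduce the theorem. Write $\|\cdot\|_r$ for the $L^r$ norm and $G_N(g):=\sqrt N\,(M_N(g)-\mathbb E(g))$. The identity $\mathbb E(G_N(g)^2)=\operatorname{Var}(g)$ and the triangle inequality give, respectively,
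$$\|G_N(g)\|_1\le\|G_N(g)\|_2\le\|g\|_2,\qquad \|G_N(g)\|_1\le2\sqrt N\,\|g\|_1.\tag{5}$$

### 3.1 Analysis of a Perturbed Sample Covariance

**Proposition 1** Let $A,B\in L^4$ and $A_N,B_N\in L^2$ be functions of $(X,X')$, with $\mathbb E(A)=\mathbb E(B)=0$. If $\operatorname{Var}(A_N-A)$ and $\operatorname{Var}(B_N-B)$ are $o(N^{-1/2})$, then
$$\sqrt N\,\big(\operatorname{Cov}_N(A_N,B_N)-\operatorname{Cov}(A_N,B_N)\big)=G_N(AB)+o_P(1).\tag{6}$$

*Proof.* Covariances ignore additive constants. We may thus take $A_N=A+\alpha$ and $B_N=B+\beta$, where $\alpha$ and $\beta$ have mean zero and $L^2$ norm $o(N^{-1/4})$. The left-hand side of (6) then equals
$$G_N(AB)+G_N(A\beta)+G_N(\alpha B)+G_N(\alpha\beta)-N^{-1/2}G_N(A_N)G_N(B_N).$$
By (5) and the Cauchy–Schwarz inequality, the last two terms have $L^1$ norms at most $2\sqrt N\|\alpha\|_2\|\beta\|_2\to0$ and $N^{-1/2}\|A_N\|_2\|B_N\|_2\to0$.

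Split $A\beta$ according to whether $|A|\le N^{1/4}$. Apply the first bound in (5) to the part where this holds. Apply the second bound to the other part, where $|A|\le N^{-1/4}A^2$. This gives
$$\|G_N(A\beta)\|_1\le N^{1/4}\|\beta\|_2+2N^{1/4}\|A^2\beta\|_1\le\big(1+2\|A\|_4^2\big)N^{1/4}\|\beta\|_2\to0.$$
The term $G_N(\alpha B)$ is symmetric. $\square$

### 3.2 Analysis of the Joint Metamodel-based Estimators

We impose a moment condition on the true model and a consistency condition on the metamodels.

**Assumption 1** $Y_m\in L^4$ and $Y_d\in L^2$.

**Assumption 2** For almost every $\omega$, $\|\delta_m-c\|_2\to0$ for some constant $c$, and $\|\delta_d\|_2\to0$.

From now on, let $A:=Y_m-\mu$ and $D:=Y_m^X-Y_m^{(X)}$. The limiting variances are
$$\sigma_S^2:=\frac{\operatorname{Var}\big(AA^X-S(A^2+Y_d)\big)}{V^2},\qquad \sigma_T^2(t):=\frac{\operatorname{Var}\big((A+t)D-S(A^2+Y_d)\big)}{V^2}.\tag{7}$$
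The bias is governed by
$$C_N:=v_N^{-1/2}\operatorname{Cov}\big(2Y_m+\delta_m,\ \delta_m^X-S\delta_m\big),\tag{8}$$
with $C_N:=0$ if $v_N=0$.

**Theorem 1** In the setting of Section 2, let Assumptions 1 and 2 hold. Let $(\widehat S_N,\sigma^2)$ be any of the pairs
$$(\widetilde S_N,\ \sigma_S^2),\qquad(\widetilde T_N,\ \sigma_T^2(\mu+c)),\qquad(\widetilde T_N^\circ,\ \sigma_T^2(0)).$$
For almost every $\omega$, the following statements hold as $N\to\infty$.

(a) If $v_N=o(N^{-1/2})$, then $\sqrt N(\widehat S_N-\widetilde S)\xrightarrow{d}\mathcal N(0,\sigma^2)$.

(b) If $v_N=o(N^{-1})$ and $\mathbb E(\delta_d)=o(N^{-1/2})$, then $\sqrt N(\widehat S_N-S)\xrightarrow{d}\mathcal N(0,\sigma^2)$.

(c) If $C_N\to C\ne0$, $v_N=\gamma/(CN)+o(N^{-1})$, and $\mathbb E(\delta_d)=o(N^{-1/2})$, then $\sqrt N(\widehat S_N-S)\xrightarrow{d}\mathcal N(\gamma',\sigma^2)$, where $\gamma'=C\sqrt{\gamma/C}\,/V$.

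*Proof.* Fix an $\omega$ for which Assumption 2 holds. Means and covariances are continuous in $L^2$, so $\widetilde V\to V$ and $\widetilde S\to S$.

(a) Write $\widehat S_N=\widehat K/\widehat V$. Let $H$ be $AA^X$, $(A+\mu+c)D$, or $AD$ for the three estimators, in the order listed. We claim that
$$\sqrt N(\widehat V-\widetilde V)=G_N(A^2+Y_d)+o_P(1),\qquad \sqrt N(\widehat K-\widetilde K)=G_N(H)+o_P(1).\tag{9}$$

The variables $\widetilde Y_m,\widetilde Y_m^X,\widetilde D$ differ from $A,A^X,D$ by errors of variance at most $4v_N$, so Proposition 1 applies to any pair of them.

- The pair $(\widetilde Y_m,\widetilde Y_m)$ gives the first expansion, because $\|G_N(\delta_d)\|_1\le\|\delta_d\|_2\to0$.
- The pair $(\widetilde Y_m,\widetilde Y_m^X)$ gives the second expansion for $\widetilde S_N$.
- The pair $(\widetilde Y_m,\widetilde D)$, whose covariance is also $\widetilde K$, gives the second expansion for $\widetilde T_N^\circ$.

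The numerator of $\widetilde T_N$ is that of $\widetilde T_N^\circ$ plus $M_N(\widetilde Y_m)M_N(\widetilde D)$. By (5) and $\mathbb E(\widetilde D)=0$, we have $M_N(\widetilde Y_m)=\mu+c+o_P(1)$ and $\sqrt N M_N(\widetilde D)=G_N(D)+o_P(1)$. The extra term thus contributes $(\mu+c)G_N(D)+o_P(1)$, which proves (9).

Both right-hand sides in (9) are bounded in probability by (5). In particular, $\widehat V\to V>0$ in probability. On the event $\widehat V\ne0$, whose probability tends to one,
$$\sqrt N(\widehat S_N-\widetilde S)=\frac{\sqrt N(\widehat K-\widetilde K)-\widetilde S\sqrt N(\widehat V-\widetilde V)}{\widehat V}=\frac{G_N\big(H-S(A^2+Y_d)\big)}{V}+o_P(1).$$
The function inside $G_N$ is square integrable and does not depend on $N$. The central limit theorem and Slutsky's lemma yield (a).

(b) and (c). Part (a) applies in both cases, so it remains to find the limit of $\sqrt N(\widetilde S-S)$. Substitute $\widetilde Y_m=Y_m+\delta_m$ and $\widetilde Y_d=Y_d+\delta_d$ into $\widetilde K-S\widetilde V$. The terms without errors cancel by (2), and (1) gives
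$$\widetilde V\,(\widetilde S-S)=\operatorname{Cov}\big(2Y_m+\delta_m,\ \delta_m^X-S\delta_m\big)-S\,\mathbb E(\delta_d)=C_N\sqrt{v_N}-S\,\mathbb E(\delta_d).\tag{10}$$
By the Cauchy–Schwarz inequality, $|C_N|\le2\|2Y_m+\delta_m\|_2$, which is bounded. Hence $\sqrt N(\widetilde S-S)$ tends to $0$ in case (b) and to $\gamma'$ in case (c). $\square$

### 3.3 Comparison with the Printed Statement

**Hypotheses.** Theorem 1 of ZCW assumes our Assumption 2, which combines their Assumptions 2 and 3′. It also assumes their Assumption 4: for some $s_1,s_2>0$ and almost every $\omega$, with a bound uniform in $\omega$,
$$\sup_N\mathbb E\big(|\widetilde Y_m|^{4+s_1}\big)<\infty,\qquad \sup_N\mathbb E\big(|\widetilde Y_d|^{2+s_2}\big)<\infty.\tag{11}$$
Fatou's lemma, applied along an almost surely convergent subsequence, shows that these conditions imply Assumption 1. The two cases of their theorem have the rates for $v_N$ in (b) and (c), together with the stronger requirement $\mathbb E(\delta_d)=o(N^{-1})$. Their standing condition that the bias constant does not tend to zero is not needed in (a) or (b).

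**Conclusions.** ZCW state their conclusions through standardized distribution functions, which presupposes $\sigma>0$. Convergence in law for almost every $\omega$ gives this form, since the normal distribution function is continuous.

Their displays (13) and (14) are centered at $\widetilde S$. Read literally, both are instances of (a), with the constant in their (14) equal to zero. Their proof derives limits centered at $S$, and these are (b) and (c). Theorem 1 thus covers both readings, subject to the following two corrections.

**The variance of the second estimator.** ZCW give $\sigma_T^2(0)$ for $\widetilde T_N$. This is correct when $\mu+c=0$, and it is the correct variance for $\widetilde T_N^\circ$ for all $\mu$ and $c$. In general, however, $\widetilde T_N$ changes when a constant is added to the output. For exact deterministic models, the resulting dependence on the mean was already observed by Azzini et al. (2020).

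**The bias constant.** In terms of correlations, (8) reads
$$C_N=2\operatorname{Var}(Y_m)^{1/2}\big[\operatorname{Corr}(Y_m,\delta_m^X)-S\operatorname{Corr}(Y_m,\delta_m)\big]+v_N^{1/2}\big[\operatorname{Corr}(\delta_m,\delta_m^X)-S\big],$$
where $S=\operatorname{Var}(Y_m)\operatorname{Corr}(Y_m,Y_m^X)/V$. ZCW print $\delta_m$ in place of $\delta_m^X$ in the first correlation. Their own expansion (15) requires $\delta_m^X$, which is also what appears in Theorem 3.4 of Janon et al. (2014). The misprint affects only part (c).

## 4 ANALYTICAL EVALUATION

This section shows that neither correction can be omitted. In both examples, the two inputs $X_1,X_2$ and the noise $\varepsilon$ are independent standard normal variables, $u=\{1\}$, and $\widetilde Y_d=Y_d=1$. Assumptions 1 and 2 hold with $c=0$, and so does (11).

**The variance of the second estimator.** Take $\mathcal Y=\mu+X_1+\varepsilon$ and $\delta_m=X_1/N$. Then $V=2$, $S=1/2$, and $v_N=N^{-2}$. Both versions of the bias constant tend to $1$, so all hypotheses of the first case of ZCW's theorem hold. Here
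$$(A+\mu)D-S(A^2+Y_d)=\tfrac12(X_1^2-1)-X_1X_1'+\mu(X_1-X_1').$$
The three terms on the right are uncorrelated, with variances $1/2$, $1$, and $2\mu^2$. By Theorem 1, $\widetilde T_N$ has limiting variance $(3+4\mu^2)/8$ under either centering, whereas the printed value is $3/8$. For $\mu=1$, a nominal 95% interval based on the printed value has limiting coverage $2\Phi(1.96\sqrt{3/7})-1\approx0.80$, where $\Phi$ is the standard normal distribution function.

**The bias constant.** Take $\mathcal Y=X_1+X_2+\varepsilon$. Let $\delta_m=X_1/\sqrt N$ for odd $N$ and $\delta_m=X_2/\sqrt N$ for even $N$. Then $V=3$, $S=1/3$, $v_N=1/N$, and $\operatorname{Corr}(Y_m,\delta_m)=1/\sqrt2$ for every $N$. The printed constant tends to $4/3$, so the printed hypotheses of the second case hold with $\gamma=4/3$.

In contrast, $C_N$ tends to $4/3$ along odd $N$ and to $-2/3$ along even $N$. By part (a) and (10), $\sqrt N(\widetilde S_N-S)$ has normal limits with means $4/9$ and $-2/9$ along these two subsequences. It therefore has no limit law, and part (c) would be false with the printed constant.
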